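# Classification in the presence of outliers: the exponential price of a bounded influence function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex losses have been proposed in boosting as a way to combine a bounded influence function with a tolerance for outliers that convex losses lack. We determine how far any estimator can meet these two aims together. Suppose the clean data are linearly separable with margin $\theta$ and are mixed with a fraction $\varepsilon$ of arbitrary outliers. The global minimizer of a bounded loss withstands a constant $\varepsilon$ using only the linear features. We show that an estimator that depends continuously on the distribution needs $\exp(\Omega(\varepsilon/\theta))$ features, however they are chosen. With fewer, it can be made to classify no clean point correctly. In an arbitrary reproducing kernel Hilbert space, it needs an influence function of norm $\exp(\Omega(\varepsilon/\theta))$ to guarantee a unit margin at even one clean point. A convex loss attains both exponents up to a constant factor. For sums of decision trees of any given depth we find the exact minimax error of continuous estimators, and a convex loss is again optimal.

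## 1 Introduction

Training data often contain mislabeled or corrupted observations, and robust statistics judges their effect in two ways. The influence function (Hampel, 1974) measures the response of an estimator to an infinitesimal contamination. The breakdown point measures how much contamination makes the estimator useless. One would like a classifier to do well on both counts.

Regularized convex Lipschitz losses do well on the first count (Christmann and Steinwart, 2004; Hable and Christmann, 2011) and poorly on the second. Long and Servedio (2010) showed that label noise defeats convex potential boosters. For linear classifiers and data with margin $\theta$, every convex loss fails under adversarial contamination of order $\theta$ (Long and Servedio, 2011; Ben-David et al., 2012).

Our starting point is the work of Li and Bradic (2015), who boost the bounded, non-convex $\gamma$-robust losses

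$$\phi_\gamma(v)=2^\gamma(1+e^v)^{-\gamma},\qquad \gamma>1 .$$

They support these losses with both a breakdown analysis and an influence analysis. Their Theorem 3 bounds by $O(1/\lambda)$ the influence function of the $\lambda$-regularized risk minimizer in a reproducing kernel Hilbert space (RKHS). It assumes that this minimizer is uniformly close to the pointwise optimal score. This raises a question: can some choice of loss, kernel or algorithm keep the influence moderate throughout a contamination neighborhood, and also tolerate much more contamination than a convex loss?

We show that none can. Our lower bounds assume nothing about how the estimator is computed, and there are three of them.

- A continuous estimator with values in a fixed space of dimension $N$ breaks down at $\varepsilon=O(\theta\log N)$ (Theorem 1).
- In any RKHS, an estimator whose influence function is bounded by $\Gamma$ can be forced to give every clean point a margin of at most $\Gamma e^{-c\varepsilon/\theta}$ (Theorem 2).
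- For sums of trees of depth $D$, the minimax error of continuous estimators is $\min\{M_D(\theta)\varepsilon/(1-\varepsilon),1/2\}$ in high dimension. Here $M_D(\theta)\asymp 1+1/(D\theta)$ is the value of a one-variable extremal problem (Theorem 3).

A convex loss matches the exponents in the first two results and the exact value in the third.

The closest earlier bounds are those of Daniely, Linial and Shalev-Shwartz (2014), for minimizers of convex losses. They study the ratio between the error of the output and the best margin error. For kernel methods using $n=\exp(o(\theta^{-2/7}))$ examples, they prove a ratio of $\Omega(1/(\theta\,\mathrm{polylog}\,n))$. For $N=\exp(o(\theta^{-1/8}))$ features, they prove $\Omega(1/(\sqrt\theta\,\mathrm{polylog}(N/\theta)))$. Theorem 1 gives $\Omega(1/(\theta\log N))$ for every $N$. It removes the square root, identifies the power of the logarithm, and replaces convexity by continuity. The settings are not nested. They allow approximate minimizers and arbitrary constraint sets, their second bound needs a smaller input dimension, and their kernel bound concerns misclassification rather than margins.

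A conflict between local and global robustness is known in other problems (He and Simpson, 1993). Topological arguments have been used to prove instability in plane fitting (Ellis, 1991) and in replicable learning (Chase, Moran and Yehudayoff, 2023). Our topological step is a classical variational inequality (Hartman and Stampacchia, 1966; see also Fan, 1972). It shows that a continuous estimator that does not break down must be able to fit every large-majority vote of margin classifiers.

The main work is to prove that such votes are hard to fit, with the right exponent. The idea that a gapped majority raises threshold degree and sign-rank is due to Bouland et al. (2017). We also use the theorem of Forster (2002), the smooth dual distributions of Razborov and Sherstov (2010), and random sign changes as in Sherstov (2011). The new ingredient is a trigonometric construction that respects the Euclidean margin and loses only a constant factor in the exponent.

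Section 2 describes the model. Section 3 gives the guarantees of a non-convex and of a convex estimator. Section 4 contains the lower bounds, including a consequence for discontinuous algorithms such as greedy boosting. Section 5 discusses their scope. The proofs are in Appendix A.

## 2 Estimators under contamination

Let $\mathcal X=\{-1,1\}^d$, and write $z=(x,y)\in\mathcal X\times\{-1,1\}$ for a labeled point and $\Delta_z$ for the point mass at $z$. We use two classes of affine functions $u(x)=b+\langle w,x\rangle$:

$$\mathcal U_1=\{u:|b|+\|w\|_1\le1\},\qquad \mathcal U_2=\{u:|b|+\sqrt d\,\|w\|_2\le1\}.$$

The class $\mathcal U_1$ consists of the weighted votes of stumps and gives the usual margin of boosting. The class $\mathcal U_2$ gives the Euclidean margin of the unit vectors $x/\sqrt d$. Since $\mathcal U_2\subset\mathcal U_1$, lower bounds for $\mathcal U_2$ hold for both.

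Fix one of these classes $\mathcal U$, a margin $\theta\in(0,1)$ and a level $\varepsilon\in(0,1)$. A distribution $P$ is *clean* if some $u\in\mathcal U$ satisfies $yu(x)\ge\theta$ on its support. A pair $(P,Q)$ is *admissible* if $P$ is clean and

$$Q=(1-\varepsilon)P+\varepsilon G$$

for some distribution $G$; equivalently, $Q\ge(1-\varepsilon)P$. Let $\mathcal N_\varepsilon$ be the set of all such $Q$.

An estimator $T$ maps each distribution $Q$ to a score $T(Q)$ in a fixed linear space of functions on $\mathcal X$. It is trained on $Q$ and tested on $P$. The error of a score $f$ is

$$L_P(f)=P(Yf(X)<0)+\tfrac12P(f(X)=0).$$

**Definition 1.** The estimator $T$ *breaks down* at level $\varepsilon$ if, for some admissible pair, $yT(Q)(x)\le0$ on the whole support of $P$. It is *continuous* at level $\varepsilon$ if its restriction to every convex subset of $\mathcal N_\varepsilon$ is continuous.

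Minimizers of nonnegative convex losses with a ridge penalty are continuous. So is the result of a fixed number of gradient steps, from a fixed starting point, on any continuously differentiable loss.

Throughout, $H$ denotes an RKHS whose kernel satisfies $k(x,x)\le1$. An estimator with values in $H$ has an *influence function* at $Q$ if it is Gâteaux differentiable there, that is, if

$$\lim_{s\downarrow0}\frac{T((1-s)Q+sQ')-T(Q)}{s}=\sum_zQ'(z)\,IF(z;T,Q)\qquad\text{for every distribution }Q'.$$

Its *gross-error sensitivity* at level $\varepsilon$ is

$$\Gamma_\varepsilon(T)=\sup_{Q\in\mathcal N_\varepsilon}\max_z\|IF(z;T,Q)\|_H .$$

We set $\Gamma_\varepsilon(T)=\infty$ if the influence function fails to exist somewhere in $\mathcal N_\varepsilon$.

**Lemma 1.** *If $T$ has an influence function of norm at most $\Gamma$ at every point of the segment from $Q_0$ to $Q_1$, then*

$$\|T(Q_1)-T(Q_0)\|_H\le\Gamma\sum_z|Q_1(z)-Q_0(z)|\le2\Gamma .$$

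*In particular, $\Gamma_\varepsilon(T)<\infty$ implies continuity at level $\varepsilon$.*

## 3 Robust estimators

This section gives the two benchmarks against which the lower bounds should be read.

### 3.1 A non-convex loss

The functional studied by Li and Bradic (2015) is

$$f_{Q,\lambda}\in\arg\min_{f\in H}\ \mathbb E_Q\,\phi_\gamma(Yf(X))+\lambda\|f\|_H^2. \tag{1}$$

A standard comparison shows the benefit of a bounded loss.

**Proposition 1.** *Suppose $H$ contains every $u\in\mathcal U$, with $\|u\|_H\le B$. For every admissible pair and every $a>0$,*

$$\mathbb E_P\,\phi_\gamma(Yf_{Q,\lambda}(X))\le\frac{2^\gamma\varepsilon+\phi_\gamma(a)+\lambda a^2B^2/\theta^2}{1-\varepsilon}.$$

Breakdown would make the left side at least $\phi_\gamma(0)=1$. Hence, for small $\lambda$, the estimator (1) survives any level $\varepsilon<1/(1+2^\gamma)$, whatever the margin. The $(d+1)$-dimensional space of affine functions is enough for this.

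### 3.2 A convex loss with bounded influence

Let $\omega(v)$ equal $1$ for $v\le1$, $\cos^2(\pi(v-1)/4)$ for $1\le v\le3$, and $0$ for $v\ge3$. Then $\psi(v)=\int_v^\infty\omega$ is a convex, twice continuously differentiable version of the hinge loss, with $\psi(0)=2$. Define

$$T_\lambda(Q)=\arg\min_{f\in H}\ \mathbb E_Q\,\psi(Yf(X))+\lambda\|f\|_H^2. \tag{2}$$

**Lemma 2.** *The estimator $T_\lambda$ has an influence function of norm at most $1/\lambda$ at every distribution. Let $(P,Q)$ be admissible, and let $f^*\in H$ satisfy $yf^*(x)\ge1$ on the support of $P$ and $|f^*|\le M$ everywhere. Then*

$$P\big(YT_\lambda(Q)(X)\le1\big)\le\frac{\varepsilon M+\sqrt{8\lambda}\,\|f^*\|_H}{1-\varepsilon}.$$

Following Birnbaum and Shalev-Shwartz (2012), we take $f^*$ to be a polynomial in the separating function. The best polynomial of degree $D$ gives

$$M_D(\theta)=\min\Big\{\max_{[-1,1]}|p| \;:\; p\text{ odd},\ \deg p\le D,\ p\ge1\text{ on }[\theta,1]\Big\}. \tag{3}$$

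**Lemma 3.** *For all $D\ge1$, we have $\max\{1,\,2/(\pi D\theta)\}\le M_D(\theta)\le\min\{1/\theta,\,1+20/(D\theta)\}$.*

Combining these lemmas with a random projection of the kernel of Shalev-Shwartz, Shamir and Sridharan (2011) gives the following guarantee.

**Proposition 2.** *Let $\mathcal U=\mathcal U_2$ and $\varepsilon\le1/10$. There are $H$ and $\lambda$ such that $P(YT_\lambda(Q)(X)\le1)\le1/4$ for every admissible pair, and*

$$\dim H\le Cd^2\theta^{-2}e^{C\varepsilon/\theta},\qquad \Gamma_\varepsilon(T_\lambda)\le C\theta^{-2}e^{C\varepsilon/\theta},$$

*where $C$ is an absolute constant.*

## 4 Theoretical Considerations

The exponential cost in Proposition 2 is absent from Proposition 1. We now show that every continuous estimator pays it. Sections 4.1 to 4.3 use the following assumption and the constant $c=1/4000$. We have not optimized the constants.

**Assumption 1.** $\mathcal U=\mathcal U_2$, $\ 10^5\theta\le\varepsilon<1$, and $d\ge\theta^{-3}$.

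### 4.1 A fixed-point view of robustness

Call a nonempty set $Z$ of labeled points *$\varepsilon$-covered* if there are $u_1,\dots,u_m\in\mathcal U$ such that each $(x,y)\in Z$ has $yu_i(x)<\theta$ for at most $\varepsilon m$ indices $i$. Such a set need not be separable. Nevertheless every distribution on it lies in $\mathcal N_\varepsilon$, because some $u_i$ fails on mass at most $\varepsilon$. The estimator (1) can jump from one $u_i$ to another as the distribution changes. A continuous estimator cannot, and this has the following consequence, for either class $\mathcal U$.

**Lemma 4.** *Let $Z$ be $\varepsilon$-covered and let $T$ be continuous at level $\varepsilon$. There are an admissible pair with $\operatorname{supp}P\subset\operatorname{supp}Q\subset Z$ and a number $a$ such that $yT(Q)(x)\ge a$ on $Z$, with equality on the support of $Q$.*

Thus the data can be placed exactly where the fitted score is worst. It remains to find a covered set that is hard to fit. Write $\chi_S(x)=\prod_{l\in S}x_l$, and put

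$$m=\lfloor1/(1280\,\theta)\rfloor,\qquad K=\lfloor\varepsilon m\rfloor .$$

**Lemma 5.** *Under Assumption 1 there are an $\varepsilon$-covered set $Z$ and a distribution $\Lambda$ on labeled points such that*

1. *$\Lambda(Z^c)\le2e^{-0.49K}$;*
2. *$|\mathbb E_\Lambda[Y\chi_S(X)]|\le2^{-K}$ for every $S\subset\{1,\dots,d\}$;*
3. *$\Lambda(X=x)\ge\frac12e^{-0.1K}2^{-d}$ for every $x\in\mathcal X$.*

### 4.2 Breakdown point

**Theorem 1.** *Under Assumption 1, let $V$ be any linear space of functions on $\mathcal X$ with*

$$\dim V\le e^{c\varepsilon/\theta}.$$

*Then every estimator with values in $V$ that is continuous at level $\varepsilon$ breaks down at level $\varepsilon$. In fact $yT(Q)(x)\le0$ on the whole support of some $Q\in\mathcal N_\varepsilon$.*

There is no condition on the features, on the size of the coefficients, or on the modulus of continuity. The space and the estimator may both depend on $\theta$ and $\varepsilon$.

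Take $d=\lceil\theta^{-3}\rceil$, $\theta$ small and $N\ge\theta^{-9}$. Together with Proposition 2, the theorem shows that the best breakdown point of a continuous estimator with at most $N$ features is of order $\min\{1,\theta\log N\}$. To match the constant level that (1) reaches with $d+1$ features, a continuous estimator needs $\exp(\Omega(1/\theta))$ features.

### 4.3 Influence function

An RKHS may contain all functions on $\mathcal X$, so that Theorem 1 does not apply. The exponential cost then appears in the influence function.

**Theorem 2.** *Under Assumption 1, let $T$ take values in any RKHS $H$ with $k(x,x)\le1$, and let it be continuous at level $\varepsilon$. There is an admissible pair such that, on the whole support of $P$,*

$$yT(Q)(x)\le e^{-c\varepsilon/\theta}\,\min\Big\{\Gamma_\varepsilon(T),\ \sup_{Q'\in\mathcal N_\varepsilon}\|T(Q')\|_H\Big\}.$$

*Consequently, every estimator that gives at least one clean point a margin of $1$ or more, for each admissible pair, has $\Gamma_\varepsilon(T)\ge e^{c\varepsilon/\theta}$.*

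Some normalization of the margin is needed here, since multiplying $T$ by a small constant reduces its influence and leaves its predictions unchanged. Any decreasing loss $\phi$ supplies one: at the pair above, the clean $\phi$-risk is at least $\phi(e^{-c\varepsilon/\theta}\Gamma_\varepsilon(T))$. Unless the influence is exponentially large, this is essentially the risk of the zero function. Proposition 2 shows that the exponent has the right order.

We apply the theorem to (1). Let $Q^\delta$ be obtained from $Q$ by flipping the label with probability $\delta$, so that its class probabilities lie in $[\delta,1-\delta]$.

**Corollary 1.** *For each $\gamma>1$ there is a constant $C_\gamma$ with the following property. Let $\mathcal U=\mathcal U_2$ and $d\ge\theta^{-3}$, and let $H$ and $B$ be as in Proposition 1. Suppose that*

$$\lambda\le\frac{\theta^2}{C_\gamma B^2},\qquad C_\gamma\,\theta\log(1/\lambda)\le\varepsilon\le2^{-\gamma-4},\qquad 0\le\delta\le\varepsilon .$$

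*Then, whichever minimizers are selected, $Q\mapsto f_{Q^\delta,\lambda}$ is not continuous at level $\varepsilon$. In particular, (1) has no influence function that is bounded over $\{Q^\delta:Q\in\mathcal N_\varepsilon\}$.*

The closeness hypothesis in Theorem 3 of Li and Bradic (2015) therefore cannot be dropped, for any such kernel. When $\lambda$ is a power of $\theta$, the bound is lost at a contamination level of order $\theta\log(1/\theta)$.

### 4.4 Sums of decision trees

Boosting with trees of depth $D$ produces scores in the space $V_D$ of polynomials of degree at most $D$ on $\mathcal X$. These trees span $V_D$, and so do the trees with $D+1$ leaves. For this space the answer is exact.

**Theorem 3.** *Let $\mathcal U=\mathcal U_1$, $D\ge1$ and $M=M_D(\theta)$. Consider estimators with values in $V_D$ that are continuous at level $\varepsilon$.*

1. *The minimax error over admissible pairs satisfies*
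$$\lim_{d\to\infty}\ \inf_T\ \sup_{(P,Q)}L_P(T(Q))=\min\Big\{\frac{M\varepsilon}{1-\varepsilon},\ \frac12\Big\}.$$
*When this value is below $1/2$, the convex estimator (2) attains it as $\lambda\to0$.*
2. *If $\varepsilon>1/(1+M)$ and $d$ is large, every such estimator breaks down. If $\varepsilon<1/(1+M)$, then for every $d$ the estimator (2) with small $\lambda$ does not.*

The optimal breakdown point is thus $1/(1+M_D(\theta))$, which is of order $\min\{1,D\theta\}$. An even depth is no better than the preceding odd depth. The first values are

$$M_1=M_2=\frac1\theta,\qquad M_3=M_4=\frac{2(1+\theta+\theta^2)^{3/2}}{3\sqrt3\,\theta(1+\theta)} .$$

For the second formula, note that $p(t)/t$ is affine in $t^2$, so the optimal cubic is the one with $p(\theta)=p(1)=1$. Table 1 gives the resulting numbers.

**Table 1.** Breakdown points.

| Estimator | $\theta=0.05$ | $\theta=0.01$ |
|---|---|---|
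| Best continuous, depth 1 or 2 | 4.8% | 1.0% |
| Best continuous, depth 3 or 4 | 11.2% | 2.5% |
| Global minimizer (1), $\gamma=2$, $\lambda\to0$ | at least 20% | at least 20% |

### 4.5 Finite samples and arbitrary algorithms

Greedy boosting is not a continuous function of the data weights. However, the expected output of any algorithm is a polynomial in $Q$.

**Corollary 2.** *Suppose every continuous estimator with values in $V$ breaks down at level $\varepsilon$, as in Theorem 1 or Theorem 3. Let $\hat f_n\in V$ be any function of $n$ independent observations from $Q$. Then there is an admissible pair with $y\,\mathbb E\hat f_n(x)\le0$ on the support of $P$.*

*Suppose that, at this pair, $Y\hat f_n(X)\ge1$ with probability at least $1/2$, where $(X,Y)\sim P$ is independent of the sample. Then*

$$\frac1n\sum_{i=1}^n\mathbb E\,\big\|n(\hat f_n-\hat f_n^{(i)})\big\|_{L^2(P)}^2\ge n,$$

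*where $\hat f_n^{(i)}$ is computed after replacing observation $i$ by an independent copy.*

This covers the ARB-$\gamma$ algorithms of Li and Bradic with finite leaf values and any deterministic splitting, step-size and stopping rules. An algorithm that succeeds beyond the continuous threshold must have empirical influence of order at least $\sqrt n$ at some distribution. Averaging its scores over all training samples destroys its robustness.

## 5 Discussion

In the worst case, the extra contamination that a bounded loss tolerates is gained by jumping between competing explanations of the data. Once jumps are forbidden, a convex loss is optimal: exactly for sums of trees, and up to a constant in the exponent for general features and kernels.

The contamination here is adversarial, so the results do not conflict with experiments on randomly flipped labels. The constants in Theorems 1 and 2 make those statements asymptotic in $\varepsilon/\theta$, while Theorem 3 is exact at every margin. For a single run of a discontinuous algorithm we prove only the alternative in Corollary 2. The sharp constant in the exponent, and the smallest input dimension in which Theorem 1 holds, remain open.

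## Appendix A. Proofs

### A.1 Proof of Lemma 1

Put $Q_s=(1-s)Q_0+sQ_1$, and write $I_s(\mu)=\sum_z\mu(z)IF(z;T,Q_s)$ for a signed measure $\mu$. Taking $Q'=Q_s$ in the definition gives $I_s(Q_s)=0$. The right derivative of $s\mapsto T(Q_s)$ is $I_s(Q_1)/(1-s)$, and the left derivative is $-I_s(Q_0)/s$. Both equal $I_s(Q_1-Q_0)$. The mean value inequality gives the claim. ∎

### A.2 Proof of Proposition 1

Let $u$ separate $P$ with margin $\theta$. Since $\phi_\gamma$ is decreasing with values in $(0,2^\gamma)$, the objective in (1) at $au/\theta$ is at most $\phi_\gamma(a)+2^\gamma\varepsilon+\lambda a^2B^2/\theta^2$. At the minimizer it is at least $(1-\varepsilon)\mathbb E_P\phi_\gamma(Yf_{Q,\lambda}(X))$. ∎

### A.3 Proof of Lemma 2

Write $k_x=k(x,\cdot)$. The space $H$ is finite-dimensional and the objective is strongly convex. Thus $f=T_\lambda(Q)$ is the unique solution of

$$2\lambda f=\mathbb E_Q[\omega(Yf(X))\,Yk_X]. \tag{4}$$

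The Hessian $\Sigma$ of the objective satisfies $\Sigma\succeq2\lambda I$. The implicit function theorem gives, as in Christmann and Steinwart (2004),

$$IF(z;T_\lambda,Q)=\Sigma^{-1}\big(\omega(yf(x))\,yk_x-\mathbb E_Q[\omega(Yf(X))\,Yk_X]\big).$$

Its norm is at most $2/(2\lambda)$.

Comparison with the zero function gives $\lambda\|f\|_H^2\le2$. Taking the inner product of (4) with $f^*$, we obtain

$$\sqrt{8\lambda}\,\|f^*\|_H\ge\mathbb E_Q[\omega(Yf(X))\,Yf^*(X)]\ge(1-\varepsilon)P(Yf(X)\le1)-\varepsilon M .\qquad∎$$

### A.4 Proof of Lemma 3

Clearly $M_D\ge1$, and $p(t)=t/\theta$ gives $M_D\le1/\theta$. Bernstein's inequality states that a trigonometric polynomial $h$ of degree $D$ satisfies $\|h'\|_\infty\le D\|h\|_\infty$. Applied to $p(\sin s)$ for the optimal $p$, it gives $1\le p(\theta)\le DM_D\arcsin\theta\le\pi DM_D\theta/2$.

For the remaining bound, let $\ell$ be the largest odd integer with $2\ell-1\le D$. Then $D\le4\ell$. The function $F(t)=\sin^2(\ell\arcsin t)/t^2$ is an even polynomial of degree $2\ell-2$. It satisfies $0\le F\le\min\{\ell^2,t^{-2}\}$ on $[-1,1]$, and $F\ge4\ell^2/\pi^2$ on $[0,1/\ell]$. The polynomial $p(t)=\int_0^tF\big/\int_0^\theta F$ is odd, increasing on $[-1,1]$, and feasible in (3). Moreover,

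$$p(1)-1\le\frac{\min\{2\ell,1/\theta\}}{(4\ell^2/\pi^2)\min\{\theta,1/\ell\}}\le\frac{\pi^2}{2\ell\theta}\le\frac{20}{D\theta}.\qquad∎$$

### A.5 Proof of Proposition 2

Let $D=\lceil400\varepsilon/\theta\rceil$, let $p$ attain (3), and put $M=M_D(\theta)$. By Lemma 3, $\varepsilon M\le3/20$.

Each $u\in\mathcal U_2$ has the form $b+(1-|b|)\langle e,x\rangle/\sqrt d$ with $\|e\|_2\le1$. Hence $p(u(x))=q(\langle e,x\rangle/\sqrt d)$, where $q(s)=\sum_{j\le D}q_js^j$ is bounded by $M$ on $[-1,1]$. The Bernstein–Walsh inequality gives $|q(\zeta)|\le M\big(|\zeta|+\sqrt{|\zeta|^2+1}\big)^D$ for complex $\zeta$. Parseval's identity on the circle $|\zeta|=\sqrt2$ then yields $\sum_j2^jq_j^2\le M^210^D$. Define

$$\Psi(x)=\bigoplus_{j\le D}2^{-(j+1)/2}(x/\sqrt d)^{\otimes j},\qquad w_u=\bigoplus_{j\le D}2^{(j+1)/2}q_j\,e^{\otimes j}.$$

Then $\|\Psi(x)\|\le1$, $\langle w_u,\Psi(x)\rangle=p(u(x))$, and $\|w_u\|^2\le R^2:=2\theta^{-2}10^D$.

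The sets $\{(x,y):yu(x)\ge\theta\}$ are cut out by halfspaces from $2^{d+1}$ points of $\mathbb R^{d+1}$. By Sauer's lemma there are $2^{O(d^2)}$ of them. Choose one $u$ for each.

By the lemma of Johnson and Lindenstrauss (1984), any $L$ vectors in the unit ball can be mapped linearly into dimension $O(\eta^{-2}\log L)$ so that all inner products change by at most $\eta$. Apply it with $\eta=1/(20R)$ to the vectors $\Psi(x)$ and the chosen $w_u/R$, and call the map $A$. Let $H$ be the RKHS with feature map $A\Psi/\sqrt2$. Then $k(x,x)\le1$ and $\dim H=O(d^2R^2)$.

For a clean $P$, take the corresponding $u$ and set $f^*(x)=\frac{20}{19}\langle Aw_u,A\Psi(x)\rangle$. This function has margin at least $1$ on the support of $P$, is bounded by $\frac{21}{19}M$, and has norm at most $3R$. Choose $\lambda$ so that $3R\sqrt{8\lambda}=1/20$. Lemma 2 gives $\Gamma_\varepsilon(T_\lambda)\le1/\lambda=O(R^2)$ and

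$$P(YT_\lambda(Q)(X)\le1)\le\frac{10}9\Big(\frac{21}{19}\cdot\frac3{20}+\frac1{20}\Big)<\frac14 .\qquad∎$$

### A.6 Proof of Lemma 4

Let $\mathcal S$ be the simplex of distributions on $Z$, and let $Q\in\mathcal S$. The average over $i$ of $Q(Yu_i(X)<\theta)$ is at most $\varepsilon$. Choose $i$ for which this probability is at most $\varepsilon$, and let $P$ be $Q$ conditioned on $Yu_i(X)\ge\theta$. Then $P$ is clean, $Q\ge(1-\varepsilon)P$, and $\operatorname{supp}P\subset\operatorname{supp}Q$. In particular $\mathcal S\subset\mathcal N_\varepsilon$.

Next, let $h:\mathcal S\to\mathbb R^Z$ be continuous, and let $\Pi$ be the Euclidean projection onto $\mathcal S$. By Brouwer's theorem, the map $q\mapsto\Pi(q-h(q))$ has a fixed point $q$. The defining property of the projection gives $\langle h(q),q'-q\rangle\ge0$ for all $q'\in\mathcal S$. Therefore

$$h_z(q)=\min_{z'\in Z}h_{z'}(q)\qquad\text{for every }z\in\operatorname{supp}q. \tag{5}$$

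Apply this with $h_{(x,y)}(Q)=yT(Q)(x)$. ∎

### A.7 Proof of Lemma 5

The label will determine the law of $m$ independent angles, and the angles will determine the biases of the features. Put $\tau=32\theta$, $\tau_+=\tau$ and $\tau_-=0$. Then $1\le K\le m$ and $\tau\le m\tau\le1/40$.

**Step 1: two laws with the same moments.** Let $W(t)=\cos^{6K}(t/2)$, a trigonometric polynomial of degree $3K$ with values in $[0,1]$. Consider the functions $h=sW$, where $s$ is a real trigonometric polynomial of degree at most $K$. Bernstein's inequality gives $|h(\tau)-h(0)|\le4K\tau\|h\|_\infty$.

By the Hahn–Banach and Riesz theorems, the functional $h\mapsto h(\tau)-h(0)$ on this space is represented by a signed measure on the circle of total variation at most $4K\tau$. Write that measure as $\rho_--\rho_+$, with $\rho_\pm$ nonnegative and of mass at most $4K\tau$. The two measures $W\cdot(\Delta_{\tau_\pm}+\rho_\pm)$ then give the same integral to every $s$. Taking $s=1$ shows that they have a common mass $\kappa=1+\int W\,d\rho_-\in[1,1+4K\tau]$. Hence

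$$\nu_\pm=\kappa^{-1}\,W\cdot(\Delta_{\tau_\pm}+\rho_\pm)$$

are probability measures with the same trigonometric moments up to degree $K$.

**Step 2: the distribution.** Given vectors $g_1,\dots,g_d\in\{-1,1\}^m$, define $\Lambda$ as follows. Draw $Y$ uniformly. Draw $t=(t_1,\dots,t_m)$ with independent coordinates of law $\nu_Y$. Then draw the bits $X_l$ independently, with means $\frac12\sin\langle g_l,t\rangle$. Put

$$A_i(x)=\frac1d\sum_{l=1}^dg_{li}x_l,\qquad u_i(x)=\frac12\Big(A_i(x)-\frac\tau8\Big).$$

Each $u_i$ lies in $\mathcal U_2$. Let $Z$ be the set of labeled points with $yu_i(x)<\theta$ for at most $\varepsilon m$ indices $i$.

Properties 2 and 3 hold for every choice of the $g_l$. Indeed,

$$\mathbb E[\chi_S(X)\mid Y,t]=2^{-|S|}\prod_{l\in S}\sin\langle g_l,t\rangle$$

is a trigonometric polynomial of degree at most $|S|$ in each $t_i$. If $|S|\le K$, its mean is the same for both labels, so $\mathbb E[Y\chi_S(X)]=0$. If $|S|>K$, it is bounded by $2^{-K}$. This proves property 2.

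The event $\{Y=-1,\ t=0\}$ has probability at least $\frac12\kappa^{-m}\ge\frac12e^{-4Km\tau}\ge\frac12e^{-0.1K}$. Given this event, $X$ is uniform. This proves property 3.

**Step 3: few angles are exceptional.** Condition on $Y=y$, and let $J=\{i:t_i\ne\tau_y\}$. Set $\xi(\tau_y)=1$, and $\xi(s)=2/W(s)$ for other $s$. The measure $\nu_y$ gives no mass to the zero of $W$. Since $\xi W\le2$, we have $\int\xi\,d\nu_y\le1+8K\tau$. By Markov's inequality, the event

$$\prod_{i=1}^m\xi(t_i)=2^{|J|}\prod_{i\in J}W(t_i)^{-1}<2^K \tag{6}$$

fails with probability at most $e^{8Km\tau}2^{-K}\le e^{0.2K}2^{-K}\le e^{-0.49K}$.

Suppose (6) holds. Then $|J|<K\le\varepsilon m$. Also $W(s)\le\exp(-3K\sin^2(s/2))$, so

$$\sum_{i=1}^m\sin^2(t_i/2)\le\frac{\log2}3+\frac{m\tau^2}4<0.24 .$$

It follows that every $\cos t_j=1-2\sin^2(t_j/2)$ is positive, and that $\prod_{j\ne i}\cos t_j\ge0.52$ for every $i$.

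**Step 4: the margins.** Now choose the $g_l$ independently and uniformly, independently of $(Y,t)$. Given $(Y,t)$, the variable $A_i(X)$ is an average of $d$ independent signs, each with mean

$$\tfrac12\,\mathbb E[g_{1i}\sin\langle g_1,t\rangle\mid t]=\tfrac12\sin t_i\prod_{j\ne i}\cos t_j .$$

Let (6) hold and let $i\notin J$. This mean is $0$ if $Y=-1$, and is at least $0.26\sin\tau\ge\tau/4$ if $Y=1$. In either case, $Yu_i(X)<\theta=\tau/32$ requires a one-sided deviation of $A_i(X)$ by more than $\tau/16=2\theta$. By Hoeffding's inequality this has probability at most $e^{-2d\theta^2}$.

A union bound shows that the average of $\Lambda(Z^c)$ over the $g_l$ is at most

$$e^{-0.49K}+me^{-2d\theta^2}\le e^{-0.49K}+me^{-2m}\le2e^{-0.49K}.$$

Fix a choice of the $g_l$ that meets this bound. This gives property 1. Assumption 1 implies $K\ge76$, so $\Lambda(Z)>1/2$ and $Z$ is nonempty. ∎

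### A.8 Proof of Theorem 1

Assumption 1 and the bound $K\ge\varepsilon/(1280\theta)-2$ imply

$$30\,e^{-0.39K}<e^{-c\varepsilon/\theta}. \tag{7}$$

Take $Z$ and $\Lambda$ from Lemma 5. For $\sigma\in\{-1,1\}^d$, let $\sigma x$ be the coordinatewise product and put $Z_\sigma=\{(\sigma x,y):(x,y)\in Z\}$. Each $Z_\sigma$ is $\varepsilon$-covered. We first show that every bounded feature map is poorly suited to one of these sets.

**Lemma 6.** *Let $\Psi$ map $\mathcal X$ into the unit ball of a Hilbert space. There is a $\sigma$ such that every function $f(x)=\langle w,\Psi(x)\rangle$ with $yf(x)\ge0$ on $Z_\sigma$ satisfies*

$$\mathbb E_\Lambda|f(\sigma X)|\le5e^{-0.49K}\|w\|.$$

*Proof.* Expand $\Psi=\sum_S\widehat\Psi_S\chi_S$, so that $\sum_S\|\widehat\Psi_S\|^2\le1$. Let

$$\mu_\sigma=\mathbb E_\Lambda[Y\Psi(\sigma X)]=\sum_S\widehat\Psi_S\,\chi_S(\sigma)\,\mathbb E_\Lambda[Y\chi_S(X)].$$

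By Parseval's identity and property 2, the average of $\|\mu_\sigma\|^2$ over $\sigma$ is at most $4^{-K}$. Choose $\sigma$ with $\|\mu_\sigma\|\le2^{-K}$. The difference $|f(\sigma x)|-yf(\sigma x)$ vanishes on $Z$ and is at most $2\|w\|$ elsewhere. Property 1 therefore gives $\mathbb E_\Lambda|f(\sigma X)|\le(2^{-K}+4e^{-0.49K})\|w\|$. ∎

We also use the following result.

**Forster's theorem** (Forster, 2002). *Let $v_1,\dots,v_L\in\mathbb R^N$ with $L\ge N$, and suppose any $N$ of them are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $\tilde v_j=Av_j/\|Av_j\|$ satisfy $L^{-1}\sum_j\tilde v_j\tilde v_j^\top=I/N$.*

Suppose that for some $\sigma$, no $f\in V$ has $yf(x)>0$ throughout $Z_\sigma$. Then Lemma 4, applied to $Z_\sigma$, gives $a\le0$, and the theorem follows.

Otherwise, put $N=\dim V$, so that $1\le N\le2^d$. Let $\Phi(x)\in\mathbb R^N$ list the values at $x$ of a basis of $V$. For each $\sigma$ there is a vector $v_\sigma$ with $y\langle v_\sigma,\Phi(x)\rangle>0$ on $Z_\sigma$. These are finitely many strict inequalities, so we may perturb the vectors $\Phi(x)$ until any $N$ of them are independent.

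Take $A$ from Forster's theorem. Set $\Psi(x)=A\Phi(x)/\|A\Phi(x)\|$, and let $w_\sigma$ be the unit vector in the direction of $A^{-\top}v_\sigma$. Then $f_\sigma(x)=\langle w_\sigma,\Psi(x)\rangle$ has the correct sign on $Z_\sigma$. It is bounded by $1$, and its mean square over $\mathcal X$ is $1/N$.

For the $\sigma$ supplied by Lemma 6, property 3 gives

$$\frac1N\le2^{-d}\sum_x|f_\sigma(x)|\le2e^{0.1K}\,\mathbb E_\Lambda|f_\sigma(\sigma X)|\le10e^{-0.39K}.$$

By (7), this contradicts $N\le e^{c\varepsilon/\theta}$. ∎

### A.9 Proof of Theorem 2

Choose $\sigma$ by Lemma 6 with $\Psi(x)=k(x,\cdot)$. Let $Z^+=Z_\sigma$, and let $Z^-$ be the same set with all labels reversed. Both are $\varepsilon$-covered, since $\mathcal U_2=-\mathcal U_2$. Lemma 4 gives admissible pairs $(P^\pm,Q^\pm)$ and numbers $a^\pm$. It suffices to bound $a=\min\{a^+,a^-\}$, and we may assume $a>0$.

The function $f=T(Q^+)-T(Q^-)$ satisfies $yf(x)\ge2a$ on $Z_\sigma$. Since $\Lambda(Z)>1/2$, Lemma 6 yields

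$$a\le\mathbb E_\Lambda|f(\sigma X)|\le5e^{-0.49K}\|f\|_H. \tag{8}$$

Clearly $\|f\|_H\le2\sup_{Q'\in\mathcal N_\varepsilon}\|T(Q')\|_H$. To bound $\|f\|_H$ by the influence, we join $Q^+$ to $Q^-$ inside $\mathcal N_\varepsilon$. Each label has $\Lambda$-probability $1/2$, so $Z$ contains both labels. Choose points $z^+\in Z^+$ and $z^-\in Z^-$ that both have label $1$, and consider the path

$$Q^+\ \to\ \Delta_{z^+}\ \to\ \Delta_{z^-}\ \to\ Q^- .$$

Its first and last segments consist of distributions on covered sets. Its middle segment consists of clean distributions, separated by $u\equiv1$. Lemma 1 gives $\|f\|_H\le6\Gamma_\varepsilon(T)$. The first claim now follows from (7) and (8).

For the second claim, either $\Gamma_\varepsilon(T)=\infty$, or $T$ is continuous by Lemma 1 and the first claim applies. ∎

### A.10 Proof of Corollary 1

Choose $a$ with $\phi_\gamma(a)=1/8$, and take $C_\gamma\ge\max\{8a^2,10^5\}$ so large that $\phi_\gamma(1/C_\gamma)>2/5$. The constant function $1$ has norm at least $1$. Thus $B\ge1$ and $\lambda\le1/C_\gamma$, and Assumption 1 holds.

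If $(P,Q)$ is admissible, then $Q^\delta\ge(1-2\varepsilon)P$. Proposition 1 at level $2\varepsilon\le2^{-\gamma-3}$ gives

$$\mathbb E_P\,\phi_\gamma(Yf_{Q^\delta,\lambda}(X))\le\frac{3/8}{15/16}=\frac25. \tag{9}$$

Comparison with the zero function gives $\|f_{Q^\delta,\lambda}\|_H\le\lambda^{-1/2}$. If $Q\mapsto f_{Q^\delta,\lambda}$ were continuous, Theorem 2 would give a pair at which all clean margins are at most

$$\lambda^{-1/2}e^{-c\varepsilon/\theta}\le\lambda^{cC_\gamma-1/2}\le\lambda\le1/C_\gamma .$$

This contradicts (9). The last statement follows from Lemma 1, because $Q\mapsto Q^\delta$ is affine. ∎

### A.11 Proof of Theorem 3

**Upper bounds.** Give $V_D$ any Hilbert norm for which $k(x,x)\le1$. If $p$ attains (3), then $\{p\circ u:u\in\mathcal U_1\}$ is a bounded subset of $V_D$. Lemma 2 shows that

$$P(YT_\lambda(Q)(X)\le1)\le\frac{M\varepsilon}{1-\varepsilon}+O(\sqrt\lambda)$$

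uniformly over admissible pairs. The right side is below $1$ for small $\lambda$ when $\varepsilon<1/(1+M)$. The zero estimator has error $1/2$. This proves the upper bounds in both parts.

For the lower bounds, fix $\varepsilon_0\in(1/(1+M),1)$. The letter $m$ is reused below for a new integer.

**Step 1: a list with vanishing odd moments.** Consider the convex hull of the vectors

$$\big((t^j)_{j\text{ odd},\,j\le D},\ \mathbf 1\{t<\theta\}\big),\qquad t\in\mathbb Q\cap[-1,1].$$

We claim that it meets the half-line $\{(0,s):s<\varepsilon_0\}$. If not, separation gives an odd polynomial $p$ of degree at most $D$ and a number $\beta$, not both zero, such that

$$p(t)+\beta\,\mathbf 1\{t<\theta\}\ge\beta s\qquad\text{for all such }t\text{ and all }s<\varepsilon_0 .$$

Letting $s\to-\infty$ shows that $\beta\ge0$. If $\beta=0$, then $p$ is odd and nonnegative on $[-1,1]$, hence zero, which is excluded. We may therefore take $\beta=1$. Then $p\ge\varepsilon_0$ on $[\theta,1]$ and $p\ge\varepsilon_0-1$ on $[-1,1]$. By oddness $|p|\le1-\varepsilon_0$, so $M\le(1-\varepsilon_0)/\varepsilon_0$. This contradicts the choice of $\varepsilon_0$.

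There is thus a law on finitely many rationals whose odd moments up to order $D$ vanish and which has mass less than $\varepsilon_0$ below $\theta$. On this support, the probability vectors satisfying the moment equations form a polytope with rational vertices. The mass below $\theta$ is minimized at a vertex, so the weights may be taken rational.

We obtain rationals $a_1,\dots,a_m\in[-1,1]$ with

$$\sum_ia_i^j=0\qquad\text{for all odd }j\le D,$$

of which $r<\varepsilon_0m$ are below $\theta$. Repeating the list enough times, we may assume that $r+D\le\varepsilon_0(m+D)$.

**Step 2: the covered set.** Choose a positive integer $b$ such that every $b(1+a_i)/2$ is an integer, and let $d\ge(m+D)b$. Fix $m+D$ disjoint blocks of $b$ coordinates, and let $u_i\in\mathcal U_1$ be the average of block $i$. Let $Z$ consist of the labeled points with $yu_i(x)<\theta$ for at most $r+D$ indices $i$. This set is $\varepsilon_0$-covered. We claim that

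$$f\in V_D\ \text{ and }\ yf(x)\ge0\text{ on }Z\quad\Longrightarrow\quad f\equiv0. \tag{10}$$

Suppose $f\ne0$ satisfies the hypothesis, and let $\chi_S$ be a monomial of largest degree in $f$. Choose $m$ blocks disjoint from $S$. Draw a random string $X'$ on these blocks as follows. Permute $a_1,\dots,a_m$ uniformly, and then draw each block independently and uniformly among the strings with the assigned average. For any assignment $v$ to the other coordinates, both $((v,X'),1)$ and $((v,-X'),-1)$ belong to $Z$.

The mean of a monomial of degree $j$ over the strings with a given average is a polynomial of degree at most $j$ in that average (Minsky and Papert, 1969). Hence $\mathbb Ef(v,X')$ is a symmetric polynomial of degree at most $D$ in $a=(a_1,\dots,a_m)$, and $\mathbb Ef(v,-X')$ is its value at $-a$. Such a polynomial is determined by the first $D$ power sums, and these agree for $a$ and $-a$. The two expectations are therefore equal.

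Since $f(v,X')\ge0\ge f(v,-X')$, we get $f(v,x')=0$ for every $v$ and every possible value $x'$ of $X'$. But $S$ has largest degree, so $\chi_S$ has the same nonzero coefficient in $f(\cdot,x')$ as in $f$. This contradiction proves (10).

**Step 3: the fixed point.** Let $z_0=((1,\dots,1),1)$, which has margin $1$ for every $u_i$. Put $\mu=\min\{1,\varepsilon/\varepsilon_0\}$. For a distribution $q$ on $Z$, let

$$Q_q=(1-\mu)\Delta_{z_0}+\mu q .$$

Some $u_i$ fails to have margin $\theta$ on $Q_q$-mass at most $\mu\varepsilon_0\le\varepsilon$. Conditioning as in Section A.6 gives an admissible pair $(P_q,Q_q)$.

Apply (5) to $h_{(x,y)}(q)=yT(Q_q)(x)$, and let $f=T(Q_q)$ at the resulting $q$. If $f\equiv0$, its error is $1/2$. Otherwise (10) shows that $\min_Zyf(x)<0$, so $f$ strictly misclassifies the whole support of $q$. Since $P_q\le Q_q/(1-\varepsilon)$,

$$L_{P_q}(f)\ge1-\frac{1-\mu}{1-\varepsilon}=\min\Big\{1,\ \frac{1-\varepsilon_0}{\varepsilon_0}\cdot\frac{\varepsilon}{1-\varepsilon}\Big\}.$$

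Letting $d\to\infty$ and then $\varepsilon_0\downarrow1/(1+M)$ proves part 1. For part 2, take $\varepsilon_0=\varepsilon$. Then $\mu=1$, and in both cases $yf(x)\le0$ on the support of $P_q$. ∎

### A.12 Proof of Corollary 2

The map

$$T(Q)=\mathbb E\hat f_n=\sum_{z_1,\dots,z_n}\hat f_n[z_1,\dots,z_n]\prod_{i=1}^nQ(z_i)$$

takes values in $V$ and is a polynomial in $Q$. It is continuous, so it breaks down at some admissible pair. This is the first claim.

For $(x,y)$ in the support of $P$, the variable $y\hat f_n(x)$ has mean at most zero. Its variance is therefore at least the probability that $y\hat f_n(x)\ge1$. Averaging over $P$ shows that the mean variance is at least $1/2$. The Efron–Stein inequality,

$$\operatorname{Var}\hat f_n(x)\le\frac12\sum_{i=1}^n\mathbb E\big(\hat f_n(x)-\hat f_n^{(i)}(x)\big)^2,$$

now gives $\sum_i\mathbb E\|\hat f_n-\hat f_n^{(i)}\|_{L^2(P)}^2\ge1$. Multiplying by $n$ completes the proof. ∎

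## References

Ben-David, S., Loker, D., Srebro, N. and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. *ICML*. arXiv:1206.6442.

Birnbaum, A. and Shalev-Shwartz, S. (2012). Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NIPS*.

Bouland, A., Chen, L., Holden, D., Thaler, J. and Vasudevan, P. N. (2017). On the power of statistical zero knowledge. *FOCS*. arXiv:1609.02888.

Chase, Z., Moran, S. and Yehudayoff, A. (2023). Stability and replicability in learning. *FOCS*.

Christmann, A. and Steinwart, I. (2004). On robustness properties of convex risk minimization methods for pattern recognition. *Journal of Machine Learning Research* 5.

Daniely, A., Linial, N. and Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. *COLT*. arXiv:1211.0616.

Ellis, S. P. (1991). The singularities of fitting planes to data. *Annals of Statistics* 19.

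Fan, K. (1972). A minimax inequality and applications. In *Inequalities III*. Academic Press.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65.

Hable, R. and Christmann, A. (2011). On qualitative robustness of support vector machines. *Journal of Multivariate Analysis* 102.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association* 69.

Hartman, P. and Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Mathematica* 115.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Annals of Statistics* 21.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26.

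Li, A. H. and Bradic, J. (2015). Boosting in the presence of outliers: adaptive classification with non-convex loss functions. arXiv:1510.01064.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78.

Long, P. M. and Servedio, R. A. (2011). Learning large-margin halfspaces with more malicious noise. *NIPS*.

Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

Razborov, A. A. and Sherstov, A. A. (2010). The sign-rank of AC⁰. *SIAM Journal on Computing* 39.

Shalev-Shwartz, S., Shamir, O. and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing* 40.

Sherstov, A. A. (2011). The pattern matrix method. *SIAM Journal on Computing* 40.
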